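# Model Information Required to Choose the Template of a Polytopic Invariant Set for Linear Parameter-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent direct data-driven method computes a *robust control invariant* (RCI) set for a *linear parameter-varying* (LPV) system as a linear image of a user-chosen template polytope. We ask how much must be known about the plant to choose this template. We consider $n$ states, $m$ inputs, a constant input matrix, a scheduling simplex with $s$ vertices, and linear gain-scheduled feedback. For $s\ge3$ and $m\le n/12$, the largest quadratic contraction factor that one template with $n_c$ rows can handle for all plants has order $\min\{1,\sqrt{\ln(2n_c/n)/n}\}$. For fixed $s\ge2$, $m=o(n)$ and Gaussian random plants with a fixed contraction factor, polynomially many rows suffice if the template may depend on the plant. Selecting such a template takes $(\frac{s-1}{2}+o(1))\,n^2\log_2 n$ bits as $n\to\infty$, and this number is both necessary and sufficient.

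## I. Introduction

An RCI set certifies that feedback can keep a disturbed system within its constraints indefinitely [1]. To compute a polytopic RCI set, one usually fixes its shape beforehand. In [2], the set is $\{x:-\mathbf 1\le CW^{-1}x\le\mathbf 1\}$, where the user supplies the *template* $C\in\mathbb R^{n_c\times n}$ and the algorithm optimizes $W$. Mejari and Gupta [3] compute such sets directly from data for linear time-invariant (LTI) systems. Mejari, Gupta and Piga [4] extend the method to LPV systems with gain-scheduled feedback. Related methods fix the facet normals and optimize the offsets [5], [6]. Since no model is identified in [4], it is natural to ask whether $C$ can be chosen without one.

Existing complexity bounds do not answer this question. Stable switched systems may need arbitrarily many facets [7], [8], but the stability margin in those examples tends to zero. Simultaneous similarity can bound all matrix entries by the joint spectral radius [9], which gives only a sufficient condition for boxes. The number of facets needed to approximate a Euclidean ball is known [10]. However, with fixed $s$ and a fixed margin, an invariant polytope need not resemble a ball, and backward iteration [1] produces one with polynomially many facets. Any exponential obstruction must therefore come from fixing the template, and it must survive the optimization of $W$ and of the gains. To our knowledge, no such obstruction has been established.

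We prove the following results, where $\delta=\min\{1,\sqrt{\ln(2n_c/n)/n}\}$.

1. For $s\ge3$ and $m\le n/12$, the best single template handles all plants with quadratic contraction factor up to order $\delta$, and no further. For $s=2$, $m\le n/\ln n$ and large $n$, this holds up to a factor $e^{O(\sqrt{\ln(2/\delta)})}$. In both cases a fixed contraction factor requires exponentially many rows (Theorem 6). In contrast, every template suits every controllable LTI plant.
2. For Gaussian plants with fixed $s\ge2$, a fixed contraction factor, $m=o(n)$ and $n_c$ at least an explicit power of $n$, choosing a template takes $(s-1)n^2\log_2(1/\delta)+o(n^2\log n)$ bits (Theorem 8). To leading order, this is $\log_2(1/\delta)$ bits for each parameter of the model modulo state transformations.

The lower bounds hold for every data set, and they also allow the offsets to be optimized. Nonlinear feedback is treated in Proposition 3.

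The proofs use Maurey's sampling argument [12] and Warren's idea of counting sign patterns [13]. Splitting an unknown map by its singular values is familiar from work of Gluskin [14] and Szarek [15]. Lemma 5 is in the spirit of von Neumann's construction of matrices far from reducible ones [16].

## II. Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors. The symbols $c_0,c_1,\dots$ denote positive absolute constants. A standard Gaussian matrix has independent $N(0,1)$ entries.

**Lemma 1 (Known results).**

(a) [17] If $f_1,\dots,f_N$ span $\mathbb R^n$, there is an invertible $\Omega$ such that the vectors $g_i=\Omega^\top f_i$ have norm at most one and $\sum_i\nu_ig_ig_i^\top=I$, for weights $\nu_i\ge0$ that vanish unless $\|g_i\|=1$.

(b) [18] If $\sum_i y_iy_i^\top=I_n$, there are weights $\omega_i\ge0$, at most $4n$ of them nonzero, with $I\preceq\sum_i\omega_iy_iy_i^\top\preceq9I$.

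(c) [19] Let $Z\subseteq\mathbb R^\ell$ be a real algebraic set of dimension at most $k$, defined by polynomials of degree at most $d$. On $Z$, any $N$ polynomials of degree at most $d$ realize at most $d(2d-1)^{\ell-1}\sum_{0\le j\le k}\binom Nj4^j$ sign vectors.

(d) [20] Let $G$ be an $a\times b$ standard Gaussian matrix, $a\ge b$, and let $t>0$. Each of the bounds $\|G\|\le\sqrt a+\sqrt b+t$ and $\sigma_{\min}(G)\ge\sqrt a-\sqrt b-t$ holds with probability at least $1-e^{-t^2/2}$.

(e) By volume comparison, a subset of a ball of radius $r$ in a $d$-dimensional normed space contains an $\eta$-net of at most $(1+2r/\eta)^d$ points.

The next estimate involves no Lipschitz constant. This matters because $W$ may be arbitrarily ill-conditioned.

**Lemma 2.** Let $Z\subseteq\mathbb R^\ell$, $\ell\le10D$, be a real algebraic set of dimension at most $k\le D$, defined by polynomials of degree at most 7. Let $f:\mathbb R^\ell\to\mathbb R^D$ be polynomial of degree at most 7, and let $g\in\mathbb R^D$ be standard Gaussian. Then, for $0<\epsilon\le1$,
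$$\mathbb P\big(\exists z\in Z:\ \|g-f(z)\|\le\epsilon\sqrt D\big)\le c_0^D\epsilon^{D-k}.$$

The proof is in the Appendix.

## III. Problem Formulation

### A. Data-generating LPV system and constraints

Consider
$$x_{k+1}=\sum_{j=1}^s p_{k,j}A^jx_k+Bu_k+w_k,\tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $p_k$ in the unit simplex $\mathcal P\subset\mathbb R^s$. The disturbance lies in a bounded set $\mathcal W\ni0$. The convex constraint sets $\mathcal X$ and $\mathcal U$ contain the origin in their interiors.

A measured trajectory defines the set $\mathcal M_T$ of all models that explain it with disturbances in $\mathcal W$. This set contains the true plant $M_o=[A^1\cdots A^s\ B]$.

### B. Templates and gain-scheduled control

A template is a matrix $C\in\mathbb R^{n_c\times n}$ of rank $n$. Repeated rows are allowed. For invertible $W$ and offsets $q>0$, let
$$\mathcal S(C,W,q)\triangleq\{x:-q\le CW^{-1}x\le q\}.$$
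The control law is $u=\sum_jp_jK^jx$, and we write $F^j\triangleq A^j+BK^j$.

Problem 1 of [4], which we call the *design problem*, takes $q=\mathbf 1$. It asks for $W$ and $K^j$ such that $\mathcal S$ meets the state and input constraints and is invariant for all $p\in\mathcal P$, $w\in\mathcal W$ and $M\in\mathcal M_T$.

To isolate the role of $C$, consider the condition
$$F^j\mathcal S\subseteq\lambda\mathcal S,\qquad j=1,\dots,s.\tag{2}$$
We say that $C$ *fits* the plant if (2) holds for some $W$, $K^j$ and $\lambda<1$, with $q=\mathbf 1$. It *weakly fits* if (2) holds for some $W$, $K^j$ and $q>0$, with $\lambda=1$.

**Proposition 1.** If $C$ does not weakly fit $M_o$, the design problem is infeasible for every data set, even with free offsets. If $C$ fits $M_o$, it is feasible whenever $\mathcal W$ and $\mathcal M_T-M_o$ lie in sufficiently small balls around zero.

*Proof.* For the first claim, take $M=M_o$, $w=0$ and $p=e_j$. For the second, scale $W$ until $\mathcal S\subseteq\mathcal X$ and $K^j\mathcal S\subseteq\mathcal U$ for all $j$. The nominal successor lies in $\lambda\mathcal S$ by convexity. Sufficiently small model errors and disturbances add a vector in $(1-\lambda)\mathcal S$. ∎

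### C. Contractive plants

For $0<\rho\le1$, a plant is *$\rho$-contractive* if there are gains $K^j$ and an invertible $V$ with $\|V^{-1}F^jV\|\le\rho$ for all $j$. In two cases the choice of template is irrelevant.

**Proposition 2.** Every template fits the plant if (i) $s=1$ and $(A^1,B)$ is controllable, or (ii) the plant is $\rho$-contractive, $\rho<1$, and $\operatorname{rank}B\ge n-1$.

*Proof.* (i) Choose $F^1$ nilpotent. It is then similar to arbitrarily small matrices.

(ii) Choose coordinates with $\|F^j\|\le\rho$ and $e_1^\perp\subseteq\operatorname{im}B$, and modify the gains to cancel the last $n-1$ rows of each $F^j$. After conjugation by $\operatorname{diag}(1,\eta I)$, these matrices tend to $a_je_1e_1^\top$ as $\eta\to0$, where $|a_j|\le\rho$. Take $\theta\in\mathcal S(C,I,\mathbf 1)$ and a row $c^\top$ of $C$ with $c^\top\theta=1$. The projection $\theta c^\top$ maps $\mathcal S(C,I,\mathbf 1)$ into itself and is similar to $e_1e_1^\top$. The claim follows by continuity. ∎

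To describe typical plants, we fix an arbitrary $B$ and define the *Gaussian plant*
$$A^j=\frac{\rho}{3\sqrt n}\,G^j,\qquad j=1,\dots,s,\tag{3}$$
with independent standard Gaussian $G^j\in\mathbb R^{n\times n}$. By Lemma 1(d), all $\|A^j\|\le\rho$ with probability at least $(1-e^{-n/2})^s$. Such a plant is $\rho$-contractive without any feedback. Throughout,
$$\delta=\delta(n,n_c)\triangleq\min\Big\{1,\sqrt{\ln(2n_c/n)/n}\Big\}\ \ge\sqrt{(\ln2)/n}.\tag{4}$$

**Problem 1.** Given $n,m,s,n_c$, determine: 1) for which $\rho$ a single template fits all $\rho$-contractive plants; 2) how many bits of information about the plant are needed to select a fitting template when no single one suffices.

## IV. Limits of a Fixed Template

### A. Algebraic consequence of invariance

We first show that invariance forces the closed-loop matrices to be close to sparse expressions in the rows of $C$.

**Lemma 3.** Suppose that $C$ weakly fits the plant, and let $h\ge1$ be an integer. Then there are gains $K^j$, an orthogonal $U$, a matrix $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ge\dots\ge\sigma_n>0$, and matrices $Y\in\mathbb R^{n\times n}$ and $\Lambda^0,\dots,\Lambda^s\in\mathbb R^{n_c\times n_c}$ such that, with $H^j\triangleq\Sigma^{-1}U^\top F^jU\Sigma$,
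$$Y^\top C^\top\Lambda^0CY=I,\tag{5}$$
$$\|H^j\|_F\le3\sqrt n,\qquad\|H^j-Y^\top C^\top\Lambda^jCY\|_F\le3\sqrt{n/h}\qquad(1\le j\le s).\tag{6}$$
The nonzero rows of $\Lambda^0,\dots,\Lambda^s$ are indexed by a common set $\mathcal I$ with $|\mathcal I|\le4n$. The matrix $\Lambda^0$ is diagonal, and the others have at most $h$ nonzero entries per row.

*Proof.* Let $f_i^\top$ be the rows of $\operatorname{diag}(q)^{-1}CW^{-1}$. Lemma 1(a) and (b) give vectors $g_i=\Omega^\top f_i$ with $\|g_i\|\le1$, and weights $\mu_i\ge0$ supported on at most $4n$ unit vectors $g_i$, such that
$$I\preceq\Gamma\triangleq\sum_i\mu_ig_ig_i^\top\preceq9I.$$
Taking traces gives $\sum_i\mu_i\le9n$.

Take a singular value decomposition $\Omega\Gamma^{-1/2}=U\Sigma V^\top$ and put $v_i=\Sigma U^\top f_i=V^\top\Gamma^{-1/2}g_i$. Then $\|v_i\|\le1$ and $\sum_i\mu_iv_iv_i^\top=I$. The matrix with columns $\sqrt{\mu_i}\,v_i$ has norm one, so for any vectors $r_i$,
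$$\Big\|\sum_i\mu_iv_ir_i^\top\Big\|_F^2\le\sum_i\mu_i\|r_i\|^2.\tag{7}$$

In the coordinates $x=U\Sigma y$, the set $\mathcal S$ is $\{y:|v_l^\top y|\le1\ \forall l\}$, and it is invariant under $H^j$. By polarity, $(H^j)^\top v_i\in\operatorname{conv}\{\pm v_l\}$. Sample $h$ points independently according to the weights of this convex combination. Their average has mean squared error at most $1/h$. Hence some linear combination $\hat v_{ij}$ of at most $h$ vectors $v_l$ satisfies $\|(H^j)^\top v_i-\hat v_{ij}\|^2\le1/h$.

Since $H^j=\sum_i\mu_iv_i((H^j)^\top v_i)^\top$, inequality (7) gives
$$\|H^j\|_F^2\le9n,\qquad\Big\|H^j-\sum_i\mu_iv_i\hat v_{ij}^\top\Big\|_F^2\le9n/h.$$
Finally, $v_i=Y^\top C^\top e_i/q_i$ with $Y=W^{-1}U\Sigma$. Collecting the scalar coefficients into $\Lambda^0,\dots,\Lambda^s$ gives (5) and (6). ∎

We call any tuple with the properties listed in Lemma 3 an *$h$-certificate* for $C$. It is *$(\tau,\beta)$-balanced* if $\sigma_a\le\tau\sigma_b$ for at least $\beta n^2$ ordered pairs $(a,b)$. Every certificate is $(1,\frac12)$-balanced.

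### B. Probability of invariance

**Lemma 4.** Let $s\ge2$, $m\le n$, $\delta<1$ and $1\le h\le\min\{n,\delta^{-2}\}$. Suppose that
$$\epsilon\triangleq\frac{9\tau}{\rho\sqrt h}\le1,\qquad\chi\triangleq\beta-\frac1s-\frac{6h+m}{n}>0.$$
For each template $C$, the plant (3) has a $(\tau,\beta)$-balanced $h$-certificate with probability at most $(c_1\epsilon^{\chi})^{sn^2}$.

*Proof.* Put $D=sn^2$. We first fix the discrete choices:

- the set $\mathcal I$, enlarged to size $\min\{4n,n_c\}$;
- $h$ allowed positions in each row of $\Lambda^1,\dots,\Lambda^s$ indexed by $\mathcal I$;
- the set $J=\{(a,b):\sigma_a\le\tau\sigma_b\}$.

We have $\ln n_c\le\ln n+n\delta^2\le2n$ and
$$\ln\binom{n_c}{h}\le h\ln\frac{n_c}{n}+h\ln\frac{en}{h}\le2n.$$
There are therefore at most $e^{8n^2}e^{8sn^2}2^{n^2}\le e^{13D}$ choices.

Let $E^j=H^j-Y^\top C^\top\Lambda^jCY$. The entries of $\Sigma E^j\Sigma^{-1}$ are $\sigma_aE^j_{ab}/\sigma_b$, so its part on $J$ has Frobenius norm at most $3\tau\sqrt{n/h}$. Let $N^j$ be its part outside $J$. By (3), $G^j$ lies within Frobenius distance $\epsilon n$ of
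$$\frac{3\sqrt n}{\rho}\Big[U\big(\Sigma Y^\top C^\top\Lambda^jCY\Sigma'+N^j\big)U^\top-BK^j\Big],\qquad\Sigma'=\Sigma^{-1}.\tag{8}$$

Regard the allowed entries of $U,Y,\Sigma,\Sigma',\Lambda^0,\Lambda^j,N^j,K^j$ as variables. There are at most $2n^2+6n+4nhs+2D\le10D$ of them, and (8) has degree at most 7. They lie on the algebraic set $Z$ defined by $U^\top U=I$, $\Sigma\Sigma'=I$ and (5).

For fixed $\Lambda^0$, the solutions $Y$ of (5), if any exist, form a coset of the orthogonal group. Thus $U$ and $Y$ each contribute $n(n-1)/2$ dimensions, and
$$\dim Z\le n(n-1)+n+4n+4nhs+s(1-\beta)n^2+smn\le(1-\chi)D.$$
The last step uses $4n\le2nhs$. Lemma 2 and a union bound give the claim with $c_1=e^{13}c_0$. ∎

The value $\beta=\frac12$ suffices for the threshold when $s\ge3$. For $s=2$, and for the exact bit count, we also need to know that most $\sigma_a$ are comparable.

**Lemma 5.** For each $0<\alpha\le1/6$ there is $\zeta=\zeta(\alpha)>0$ with the following property. Let $s\ge2$, $n\ge64/\alpha$ and $m\le\alpha n/32$. With probability at least $1-e^{-n^2}$, every certificate of the plant (3), for every template and every $h$, has at least $(1-3\alpha)n$ values $\sigma_a$ within a factor $(2/\rho)^\zeta$ of one another.

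The proof is in the Appendix.

### C. Threshold for a single template

**Theorem 6.** There are absolute constants $c_2$ and $n_0$ such that the following hold for $0<\rho\le1$.

(i) If $\rho<\delta/4$, one template with $n_c$ rows fits every $\rho$-contractive plant, for all $s$ and $m$.

(ii) Let $s\ge3$, $m\le n/12$ and $\rho\ge c_2\delta$. Each template with $n_c$ rows weakly fits the plant (3) with probability at most $e^{-sn^2}$.

(iii) Let $s=2$, $n\ge n_0$, $m\le n/\ln n$ and $\rho\ge c_2^{\,t}\delta$, where $t=\lceil\sqrt{\ln(2/\delta)}\,\rceil$. The same probability is at most $2e^{-n^2}$.

In cases (ii) and (iii), no template with $n_c$ rows weakly fits all $\rho$-contractive plants.

*Proof.* (i) We construct a template $C_0$ with at most $n_c$ rows such that
$$\frac\delta4\|x\|\le\|C_0x\|_\infty\le\|x\|.\tag{9}$$
If $n_c<5n$, take $C_0=I$. Otherwise put $d=\min\{n,\lfloor\log_5(n_c/n)\rfloor\}$, so that $\delta^2\le4d/n$. Split the coordinates into $\lceil n/d\rceil$ blocks of size at most $d$. As rows, take a $\frac12$-net of the unit sphere of each block. There are at most $n5^d\le n_c$ rows, and
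$$\|C_0x\|_\infty\ge\tfrac78\sqrt{d/(2n)}\,\|x\|,$$
which proves (9). In coordinates with $\|F^j\|\le\rho$, condition (2) follows with $\lambda=4\rho/\delta$.

(ii) Apply Lemmas 3 and 4 with $\tau=1$, $\beta=\frac12$ and $h=\lfloor1/(300\delta^2)\rfloor$. Since $\delta\le1/c_2$, a large $c_2$ ensures $h\ge1/(600\delta^2)$. By (4), $6h/n\le1/32$. Hence
$$\chi\ge\tfrac16-\tfrac1{12}-\tfrac1{32}>\tfrac1{24},\qquad\epsilon\le221/c_2.$$
For large $c_2$ we obtain $c_1\epsilon^\chi\le e^{-1}$.

(iii) Apply Lemma 5 with $\alpha=1/6$. Since $\rho\ge\delta$, outside an event of probability $e^{-n^2}$ every certificate has at least $n/2$ of the numbers $\ln\sigma_a$ in an interval of length $\zeta t^2$.

Divide this interval into $t$ equal parts and put $\tau=e^{\zeta t}$. By the Cauchy–Schwarz inequality, at least $n^2/(4t)$ ordered pairs fall in a common part. These satisfy both $\sigma_a\le\tau\sigma_b$ and $\sigma_b\le\tau\sigma_a$, while every pair satisfies at least one of the two. The certificate is therefore $(\tau,\frac12+\frac1{8t})$-balanced.

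Take $h=\lfloor1/(300t\delta^2)\rfloor$. Since $\delta\le c_2^{-t}$, a large $c_2$ ensures $h\ge1/(600t\delta^2)$. We have $6h/n\le1/(32t)$. Also $m/n\le1/(32t)$ for $n\ge n_0$, because $t=O(\sqrt{\ln n})$. Thus, for large $c_2$,
$$\chi\ge\frac1{16t},\qquad\epsilon\le221\sqrt t\,e^{\zeta t}c_2^{-t}\le(ec_1)^{-16t}.$$
Lemma 4 bounds the remaining probability by $e^{-2n^2}$.

The last assertion follows because both probability bounds are smaller than $(1-e^{-n/2})^s$. ∎

Note that $c_2^{\,t}\delta\to0$ as $\delta\to0$. In both regimes, a template that serves all plants with a fixed $\rho$ must therefore have $e^{\Omega(n)}$ rows.

### D. Nonlinear control laws

For general feedback, (2) is replaced by
$$A^j\mathcal S\subseteq\lambda\mathcal S+\operatorname{im}B,\qquad j=1,\dots,s.\tag{10}$$
With $\lambda=1$ this is necessary for invariance under any law $u(x,p)$. With $\lambda<1$ it yields a vertex control law [21] for each $j$, and these laws can be interpolated in $p$.

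**Proposition 3.** (i) Let $s\ge3$, $m\le n/12$ and $c_2(1+\sqrt m)\delta\le\rho\le1$. For each $C$, the probability that some $\mathcal S(C,W,q)$ satisfies (10) with $\lambda=1$ for the plant (3) is at most $e^{-sn^2}$.

(ii) Let $1\le m<n$ and $\rho<c_3\sqrt{m/(n\ln(en/m))}$. For every $\rho$-contractive plant with $\operatorname{rank}B=m$, some $\mathcal S(I,W,\mathbf 1)$ satisfies (10) with $\lambda<1$.

*Proof.* (i) Every subspace of dimension at most $m$ of a normed space is the range of a projection of norm at most $\sqrt m$ [22]. Let $\Pi$ be such a projection onto $\operatorname{im}B$, for the norm with unit ball $\mathcal S$. Then (10) gives $(I-\Pi)A^j\mathcal S\subseteq(1+\sqrt m)\mathcal S$, and $(I-\Pi)A^j$ has the form $A^j+BK^j$. So $C$ weakly fits the plant with matrices $A^j/(1+\sqrt m)$, and Theorem 6(ii) applies.

(ii) By [23], there is a subspace $E$ of dimension $n-m$ on which $\|y\|_1\ge r\|y\|$, where $r=c_3\sqrt{m/\ln(en/m)}$. Equivalently, the orthogonal projection of $[-1,1]^n$ onto $E$ contains the ball of radius $r$ in $E$. Choose coordinates with $\|F^j\|\le\rho$ and $\operatorname{im}B=E^\perp$. On the cube, $\|F^jx\|\le\rho\sqrt n$, so (10) holds with $\lambda=\rho\sqrt n/r$. ∎

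For $s\ge3$ and bounded $m$, nonlinear feedback thus leaves the exponential obstruction in place. With $\lfloor n/12\rfloor$ independent inputs, it allows a box to handle a constant $\rho$, for which linear gain scheduling needs exponentially many rows.

## V. Information Required to Choose the Template

A *library* is a finite set of templates with $n_c$ rows, fixed before the plant is known. Selecting one of its $N$ members takes $\log_2N$ bits. The selection rule is unrestricted, and $W$ and $K^j$ may afterwards be computed with exact knowledge of the plant.

In this section $s\ge2$ and $0<\rho<1$ are fixed, $n\to\infty$, and
$$n_c\ge n^{2+2\ln s/\ln(1/\rho)}.\tag{11}$$
We construct libraries by applying the classical backward iteration [1] to quantized models.

**Lemma 7.** Fix $\kappa\ge1$. Let $\mathcal F$ be a set of tuples $(F^1,\dots,F^s)$ contained in an affine space of dimension $d\le sn^2$. Suppose that, for each tuple and each $l$, all products of length $l$ have norm at most $\kappa\rho^l$. For large $n$ there is a library of size $N$, with
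$$\log_2N\le d\log_2(1/\delta)+O(n^2\log\log n),$$
such that each tuple in $\mathcal F$ satisfies (2) for some member, with $W=I$, $q=\mathbf 1$ and $\lambda<1$.

*Proof.* Put $\lambda_0=\sqrt\rho$, $L=\lceil\ln n/\ln(1/\lambda_0)\rceil$ and $n_c'=\lfloor n_c/s^L\rfloor$. By (11), $n_c'\ge n$ when $n\ge s$. Let $\delta'=\delta(n,n_c')$. Since $\ln(n_c/n_c')=O(\ln n)$, we have $\delta/\delta'=O(\sqrt{\ln n})$. Take $C_0$ with $n_c'$ rows satisfying (9) with $\delta'$ in place of $\delta$.

For $\hat F\in\mathcal F$, form $C$ by stacking the blocks
$$\lambda_0^{-l}C_0\hat F^{j_l}\cdots\hat F^{j_1}$$
over all words of length $0\le l<L$. It has at most $n_c$ rows, and
$$\frac{\delta'}4\|x\|\le\|Cx\|_\infty\le\kappa\|x\|.$$
Each block of $C\hat F^j$ with $l<L-1$ is $\lambda_0$ times a block of $C$. For large $n$, each remaining block applied to $x$ has maximum norm at most
$$\lambda_0\kappa\lambda_0^L\|x\|\le\lambda_0\kappa\|x\|/n\le\lambda_0\delta'\|x\|/4.$$
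Hence $\|C\hat F^jx\|_\infty\le\lambda_0\|Cx\|_\infty$.

If $\max_j\|F^j-\hat F^j\|\le\eta\triangleq(1-\lambda_0)\delta'/(8\kappa)$, it follows that
$$\|CF^jx\|_\infty\le\tfrac12(1+\lambda_0)\|Cx\|_\infty.$$
Let $\hat F$ range over an $\eta$-net of $\mathcal F$. By Lemma 1(e), $(1+4\kappa/\eta)^d$ points suffice. ∎

Let $N_{\rm typ}$ be the smallest size of a library that, with probability at least $\frac12$, contains a template fitting the plant (3). Let $N_{\rm all}$ be the smallest size of a library that contains a fitting template for every $\rho$-contractive plant.

**Theorem 8.** Fix $s\ge2$ and $0<\rho<1$. Let $n\to\infty$ with $m=o(n)$ and $n_c$ satisfying (11). Then
$$\log_2N_{\rm typ}=(s-1)n^2\log_2(1/\delta)+o(n^2\log n),\tag{12}$$
$$\log_2N_{\rm typ}\le\log_2N_{\rm all}\le sn^2\log_2(1/\delta)+o(n^2\log n).\tag{13}$$
In particular, if $n_c$ is also bounded by a power of $n$, then
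$$\log_2N_{\rm typ}=\Big(\frac{s-1}2+o(1)\Big)n^2\log_2n.$$
The same statements hold with weak fitting in place of fitting.

*Proof.* We prove the lower bound for weak fitting and the upper bounds for fitting.

*Lower bound.* Fix $0<\alpha\le1/20$, and set
$$\tau=(2/\rho)^{\zeta(\alpha)},\qquad\gamma=9\tau\sqrt{24/\alpha}/\rho,\qquad h=\lfloor\alpha/(12\delta^2)\rfloor.$$
If $\gamma\delta>1$, then $\log(1/\delta)=O(1)$ and there is nothing to prove. Otherwise $h\ge\alpha/(24\delta^2)$, so $\epsilon\le\gamma\delta\le1$ in Lemma 4. By (4), $6h/n\le\alpha$.

By Lemma 5, outside a single event of probability at most $e^{-n^2}$, all certificates for all templates are $(\tau,1-6\alpha)$-balanced. For large $n$ this gives $\chi\ge1-1/s-8\alpha>0$. By Lemmas 3 and 4, a library of size $N$ that succeeds with probability at least $\frac12$ satisfies
$$\tfrac12\le e^{-n^2}+N\big(c_1(\gamma\delta)^{1-1/s-8\alpha}\big)^{sn^2}.$$
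Therefore $\log_2N\ge(s-1-8s\alpha)n^2\log_2(1/\delta)-O(n^2)$. Since $\log(1/\delta)=O(\log n)$ and $\alpha$ is arbitrary, the lower bound in (12) follows.

*Bounds for all plants.* Apply Lemma 7 to all tuples with $\|F^j\|\le\rho$, taking $\kappa=1$ and $d=sn^2$. This gives the second inequality in (13). The first holds for large $n$ because the plant (3) is $\rho$-contractive with probability tending to one.

*Upper bound for Gaussian plants.* We remove almost all parameters of $A^1$ by a well-conditioned change of basis. Fix an integer $t\ge3$. Let $k=\lfloor n/t\rfloor$, $X=G^1/\sqrt n$ and $Q_0=[e_1\cdots e_k]$. For $1\le i\le t-2$, project $XQ_{i-1}$ onto the orthogonal complement of the columns of $Q_0,\dots,Q_{i-1}$. Write the QR factorization of the result as $Q_iR_i$.

The products $XQ_0,\dots,XQ_{i-2}$ determine $Q_0,\dots,Q_{i-1}$. Conditionally on these products, $\sqrt n\,XQ_{i-1}$ is standard Gaussian, since $Q_{i-1}$ is orthogonal to the earlier blocks. Thus $\sqrt n\,R_i$ has the singular values of a standard Gaussian $(n-ik)\times k$ matrix, where $n-ik\ge2k$. By Lemma 1(d), with probability tending to one,
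$$\sigma_{\min}(R_i)\ge\tfrac15\sqrt{k/n}\ \text{ for all }i,\qquad\|A^j\|\le\rho\ \text{ for all }j.$$

We have
$$[Q_0\ \ XQ_0\ \cdots\ X^{t-2}Q_0]=[Q_0\ \cdots\ Q_{t-2}]\,R,$$
where $R$ is block upper triangular with diagonal blocks $I,R_1,R_2R_1,\dots$. On the event above, $\|X\|\le3$, so $\|R\|\le3^t$. Block back substitution then bounds $\|R^{-1}\|$ in terms of $t$ alone.

Append to the matrix on the left an orthonormal basis of the orthogonal complement of its range. The resulting matrix $V$ satisfies $\|V\|\|V^{-1}\|\le\kappa$, with $\kappa$ depending only on $t$. By construction,
$$V^{-1}A^1Ve_l=\tfrac\rho3\,e_{l+k},\qquad1\le l\le(t-2)k.$$
The tuples $(V^{-1}A^jV)_j$ therefore lie in a fixed affine space of dimension
$$d\le(s-1)n^2+n(2n/t+t).$$
Their products of length $l$ have norm at most $\kappa\rho^l$. Lemma 7 supplies a library that fits these plants with $W=V$ and $K^j=0$. Since $t$ is arbitrary, (12) follows. ∎

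The $s$ state matrices have $(s-1)n^2+1$ parameters modulo similarity. With polynomially many rows, the choice of $C$ thus carries about $\frac12\log_2n$ bits per parameter. This does not prevent computing $C$ from data, or making the polytope itself a decision variable as in [11]. It shows how much model information any such procedure must put into $C$.

## VI. Example

The plant studied in [4] has
$$A^j=a_j\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad a_1=1.2,\quad a_2=0.8.$$
With $K^j=-a_j[1\ \ 1]$ and $W=\operatorname{diag}(\eta,1)$, we obtain $W^{-1}F^jW=-a_j\eta\,e_2e_1^\top$. Every template therefore fits this plant. By Proposition 2, no planar plant with $B\ne0$ and a contraction factor below one can exhibit the obstruction.

Now keep $s=2$ and $m=1$, let $n$ grow, and take the plant (3) with $\rho=\frac12$. With probability tending to one, its undisturbed open-loop state norm at least halves at every step. Nevertheless, by Theorem 6(iii), there is $c>0$ such that any prescribed template with at most $e^{cn}$ rows makes the design problem infeasible for all data sets, with probability at least $1-2e^{-n^2}$. By Theorem 8, $n^4$ rows suffice if the template is selected using $(\frac12+o(1))n^2\log_2n$ bits about the plant.

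## VII. Conclusion

Any template can be adapted to a controllable LTI plant by a change of coordinates and feedback. For high-dimensional LPV plants with few inputs, a template needs either exponentially many rows or substantial information about the plant. We determined this information to leading order for Gaussian plants under linear gain scheduling.

Three limitations remain. The constants in the lower bounds are large, so they give no useful numerical limits for small systems. For $s=2$, Theorem 6 determines the threshold only up to a factor $e^{O(\sqrt{\ln(2/\delta)})}$. For worst-case plants, Theorem 8 places the coefficient of $n^2\log_2(1/\delta)$ only between $s-1$ and $s$.

## VIII. Appendix: Proofs of Lemmas 2 and 5

*Proof of Lemma 2.* Put $L=\lceil1/\epsilon\rceil\le2/\epsilon$. Divide each coordinate axis into $L$ intervals of equal Gaussian measure, so that each product cell has probability $L^{-D}$.

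The cell containing $f(z)$ is determined by the signs of fewer than $DL$ polynomials of degree at most 7. By Lemma 1(c), the number of cells meeting $f(Z)$ is at most
$$13^\ell\sum_{0\le j\le k}\frac{(4DL)^j}{j!}\le13^{10D}e^{4D}L^k.$$

The Gaussian distribution function is 1-Lipschitz. If $\|g-f(z)\|\le\epsilon\sqrt D$, the cell indices of $g$ and $f(z)$ therefore differ by a vector $\nu\in\mathbb Z^D$ with $\|\nu\|_1\le L\epsilon D+D\le3D$. The number of such vectors is at most
$$2^{3D}\sum_{\nu\in\mathbb Z^D}2^{-\|\nu\|_1}=24^D.$$
The probability is thus at most $c_0^DL^{k-D}\le c_0^D\epsilon^{D-k}$, with $c_0=24e^4\,13^{10}$. ∎

*Proof of Lemma 5.* Put
$$r=\lfloor\alpha n/32\rfloor\ge\alpha n/64,\qquad\epsilon=(ec_0)^{-8/\alpha},\qquad\eta=\rho\epsilon/9.$$
Suppose that some certificate has $\sigma_{i+r}\le\eta\sigma_i$ for an integer $i\in[\alpha n,(1-\alpha)n]$.

Consider the lower-left $(n-i)\times i$ block of $U^\top F^jU=\Sigma H^j\Sigma^{-1}$. By (6), after removing its first $r$ rows it has Frobenius norm at most $3\eta\sqrt n$. Those $r$ rows and the term $BK^j$ together contribute rank at most $r+m$. Hence, for $j=1,2$,
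$$\|G^j-X^j-P^jQ^j\|_F\le\epsilon n,\qquad(I-\Pi)X^j\Pi=0,$$
for some $X^j\in\mathbb R^{n\times n}$ and $P^j,(Q^j)^\top\in\mathbb R^{n\times(r+m)}$. Here $\Pi$ is the orthogonal projection onto the span of the first $i$ columns of $U$.

The equations $\Pi^2=\Pi=\Pi^\top$, $\operatorname{tr}\Pi=i$ and $(I-\Pi)X^j\Pi=0$ define an algebraic set in the at most $4n^2$ variables $\Pi,X^j,P^j,Q^j$. Its dimension is
$$i(n-i)+2\big(n^2-i(n-i)\big)+4n(r+m)\le2n^2-\alpha n^2/4,$$
because $i(n-i)\ge\alpha n^2/2$ and $r+m\le\alpha n/16$. Lemma 2 with $D=2n^2$ bounds the probability by $c_0^{2n^2}\epsilon^{\alpha n^2/4}=e^{-2n^2}$. The union over $i$ has probability at most $e^{-n^2}$ and depends on neither $C$ nor $h$.

Outside this union, $\sigma_{i+r}>\eta\sigma_i$ for every integer $i\in[\alpha n,(1-\alpha)n]$. Applying this at most $\lceil64/\alpha\rceil$ times and using monotonicity, we find that all $\sigma_i$ in this range lie within a factor $\eta^{-\lceil64/\alpha\rceil}$ of one another. This factor is at most $(2/\rho)^\zeta$ for a suitable $\zeta(\alpha)$. The range contains at least $(1-2\alpha)n-1\ge(1-3\alpha)n$ integers. ∎
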